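# Efficient Private Stable Matching with Small Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to publish the admission cutoffs of a matching market under differential privacy. For arbitrary preferences over $m$ schools, the mechanism of Kannan, Morgenstern, Roth and Wu leaves about $\sqrt m/\varepsilon$ seats empty at each school. We show that a polynomial dependence on $m$ is unnecessary. Our algorithm runs deferred acceptance on the exact data under a randomly drawn stopping rule, and publishes only the last iterate. It is $(\varepsilon,\delta)$-DP, and its matching is stable up to $\mathrm{polylog}/\varepsilon$ empty seats per school, which is optimal up to logarithmic factors. A variant gives $\varepsilon$-DP with logarithmic capacities. For assignment markets, the same algorithm shows that supply $\tilde\Theta(1/(\alpha\varepsilon))$ is necessary and sufficient for welfare loss $\alpha$ per agent under $(\varepsilon,\delta)$-joint privacy. The earlier bounds with no polynomial dependence on $m$ were $\tilde O(1/(\alpha^3\varepsilon))$ and $\Omega(1/\sqrt\alpha)$.

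## 1 Introduction

Clearinghouses for school and university admissions collect preference lists and test scores, and many of them publish the resulting cutoffs. Differential privacy [7] asks that such a publication reveal little about any one student. The matching itself cannot meet this standard, since a student's school has to reflect her own preferences. The appropriate requirement is joint differential privacy [17], which protects each student against all the others. It holds whenever the cutoffs are private and each student attends her favorite school among those whose cutoff she passes [13].

Kannan et al. [15] obtained private cutoffs by running school-proposing deferred acceptance [8] with noisy enrollment counters. Their matching is approximately stable and, in a sense defined below, as good for the schools as the school-optimal stable matching. A student may change schools $m$ times during the run, however, and every change touches the counters. Filling all but an $\alpha$ fraction of the seats therefore requires capacities $\tilde O(\sqrt m/(\alpha\varepsilon))$, unless preference lists are short.

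A similar cost appears in markets with prices. Hsu et al. [13] privatized an ascending auction for $n$ unit-demand bidders. They reach welfare $\mathrm{OPT}-\alpha n$ with $\tilde O(1/(\alpha^3\varepsilon))$ copies of each good, and show that $\Omega(1/\sqrt\alpha)$ copies are needed. The packing algorithm of Huang and Zhu [14] needs $\tilde O(\sqrt m/(\alpha\varepsilon))$ copies. These works leave two questions open.

1. Can stable matchings be computed privately, for arbitrary preferences, when capacities are much smaller than $\sqrt m$?
2. How much supply does private welfare maximization really need?

We determine the required capacity in both problems up to logarithmic factors.

Our analysis resembles the approach of Zhang, Zheng, Mou and Wang [20] to private empirical risk minimization. Building on Hardt et al. [12], they do not privatize the individual steps of gradient descent. They compare two complete deterministic runs on neighboring databases, bound the worst-case sensitivity of the last iterate, and randomize once at that scale. They also observe that stopping short of the exact solution improves stability.

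Following them, we randomize deferred acceptance once rather than at every step. Their lemmas do not carry over, because there is no smooth objective and one student can move an exact cutoff across the whole score range. We compare runs by monotonicity instead, and we put the randomness into the rule for stopping early. Each school receives random *tickets* that allow it to pause. We prove that the entire effect of one student on the last iterate can be reproduced by a single ticket, however often she moves.

The results are as follows.

1. We give an $(\varepsilon,\delta)$-DP algorithm that clears a unit-demand market with substitutes up to $O(\varepsilon^{-1}\log(mJ/\beta)\log(1/\delta))$ seats per school. Here $J$ is the number of score levels and $\beta$ is the failure probability.
2. We give an $\varepsilon$-DP algorithm for capacities $O(\log(mJ/\beta)/(\alpha^2\varepsilon))$. For constant $\alpha,\beta$ and $J\le\mathrm{poly}(m)$, this is optimal up to a constant.
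3. We prove lower bounds for all jointly private mechanisms, whether or not they use cutoffs.

**Comparison with existing results.** Table 1 lists the best earlier bounds known to us.

| Goal | Privacy | This paper | Earlier upper bound | Lower bound (this paper) |
|---|---|---|---|---|
| $\alpha$-stable matching | $(\varepsilon,\delta)$ | $\tilde O(\frac1{\alpha\varepsilon})$ | $\tilde O(\frac{\sqrt m}{\alpha\varepsilon})$ [15] | $\Omega(\frac1{\alpha\varepsilon})$ |
| $\alpha$-stable matching | $\varepsilon$ | $O(\frac{\log(mJ)}{\alpha^2\varepsilon})$ | NA | $\Omega(\frac{\log m}{\alpha\varepsilon})$ |
| Welfare $\mathrm{OPT}-\alpha n$ | $(\varepsilon,\delta)$ | $\tilde O(\frac1{\alpha\varepsilon})$ | $\tilde O(\frac1{\alpha^3\varepsilon})$ [13], $\tilde O(\frac{\sqrt m}{\alpha\varepsilon})$ [14] | $\Omega(\frac1{\alpha\varepsilon})$ |
| Welfare $\mathrm{OPT}-\alpha n$ | $\varepsilon$ | $\tilde O(\frac1{\alpha^2\varepsilon})$ | $\tilde O(\frac1{\alpha^3\varepsilon})$ [13] | $\Omega(\frac1{\alpha\varepsilon})$ |

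*Table 1: Capacity per school or good, for a small constant failure probability. The lower bounds assume $\delta\le\varepsilon/100$ and, for stability, large $m$.*

Several ingredients have precedents.

- Cutoffs and monotone fixed points are standard descriptions of stable matchings [1, 2].
- Gupta et al. [11] proved privacy by a pointwise bound in one direction and a tail bound on accumulated stopping probability in the other. Our proof has this shape. Related analyses [4, 16] charge an individual for every stop in which she takes part. Here a student can take part in stops at all $m$ schools, and we charge only for the last.
- Our moment computation is in the style of random sampling bounds in geometry [3, 9].
- The passage from one-sided to pure privacy by subsampling is due to Ghazi et al. [10].

Private matchings in general graphs, without stability constraints, are studied in [5].

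## 2 Preliminaries

This section describes a market model that covers both problems, and recalls the privacy notions. Logarithms are natural. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,1)$.

### 2.1 Setting

There are $n$ agents and $m$ schools, with public integer capacities $C_j\ge1$. A *cutoff vector* is a point $t\in\{0,\dots,J\}^m$, and vectors are compared coordinatewise. The record of agent $a$ is a choice rule $c_a$, which maps each $t$ to a school or to the outside option $\bot$. The database is $S=(c_1,\dots,c_n)$. We write
$$A_j(t)=\{a:c_a(t)=j\},\qquad D_j(t)=|A_j(t)|.$$

**Assumption 1 (Substitutes, cf. [18]).** If $c_a(t)=j$, $u\ge t$ and $u_j=t_j$, then $c_a(u)=j$.

**Assumption 2 (Unit steps).** If $t_j=J$, then $A_j(t)=\emptyset$. If $t_j\ge1$, then $|A_j(t-e_j)\setminus A_j(t)|\le1$.

Privacy uses only Assumption 1. Utility and running time use both.

**Definition 1.** A vector $t$ is *$E$-clearing* if $D_j(t)<C_j$ for every $j$, and $D_j(t)\ge C_j-E_j$ for every $j$ with $t_j>0$.

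*School choice.* Student $a$ has a strict ranking of the schools she finds acceptable, and a score $s_{aj}\in\{1,\dots,J\}$ at each school. Both are private. Scores at a given school are distinct. She chooses her favorite acceptable school with $s_{aj}>t_j$, or $\bot$ if there is none. Both assumptions hold.

*Assignment markets.* Agent $a\in[n]$ has a private value $v_{aj}\in[0,1]$ for good $j$, of which there are $C_j$ copies. Fix an integer $R\ge1$ and let $J=nR$. The posted price is $p_j=t_j/J$, and agent $a$ rounds it to
$$p_{aj}=\frac1R\Big\lfloor\frac{t_j+a-1}{n}\Big\rfloor,\qquad\text{so that }|p_{aj}-p_j|<\frac1R.$$
She chooses the good of lowest index maximizing $v_{aj}-p_{aj}$ if the maximum is positive, and $\bot$ otherwise. Assumption 1 is immediate. Assumption 2 holds because $p_{aj}=1$ at $t_j=J$, and a unit step in $t_j$ changes the rounded price of exactly one agent.

### 2.2 Differential Privacy

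Two databases are neighbors if they differ in the record of one agent.

**Definition 2 ([7, 17]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$$
for all neighbors $S,S'$ and all events $O$. An algorithm that outputs an assignment is *jointly* $(\varepsilon,\delta)$-DP if the inequality holds for all events determined by the assignments of the agents other than the one whose record differs. We omit $\delta$ when it is zero.

If $t$ is computed by an $(\varepsilon,\delta)$-DP algorithm, then the assignment $a\mapsto c_a(t)$ is jointly $(\varepsilon,\delta)$-DP by post-processing [13].

Let $\Omega$ be a finite set. A *Poisson collection* with intensity $\nu$ contains $\mathrm{Poisson}(\nu(z))$ copies of each $z\in\Omega$, independently. Copies count as distinct members, and $+$ and $-$ denote insertion and removal.

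**Lemma 1 (Mecke formula [19, Chapter 4]).** For such a collection $Z$, every $k\ge1$ and every $g\ge0$,
$$\mathbb E\sum_{z_1,\dots,z_k\in\Omega}\nu(z_1)\cdots\nu(z_k)\,g(z_1,\dots,z_k;Z)=\mathbb E\sum_{(z_1,\dots,z_k)}g(z_1,\dots,z_k;Z-z_1-\dots-z_k).$$
The sum on the right runs over ordered $k$-tuples of distinct members of $Z$.

## 3 Main Results

We first clear a general market under $(\varepsilon,\delta)$-DP and under $\varepsilon$-DP. We then derive the two applications and the lower bounds. The main text gives sketches, and the Appendix contains complete proofs. From now on,
$$L=\log(6mJ/\beta)>1.$$

### 3.1 Approximate privacy

A *ticket* is a triple $(j,\ell,B)$ with $j\in[m]$, $\ell\in\{1,\dots,J\}$ and $B\subseteq[n]$. It is *valid at $t$* if $t_j=\ell$ and $B\subseteq A_j(t)$. It allows school $j$ to stay at level $\ell$ for as long as all agents in $B$ choose $j$.

Given a collection $W$ of tickets, school $j$ is *satisfied at $t$* if $t_j=0$ or $W$ contains a ticket of school $j$ that is valid at $t$. We call $t$ a *resting point* of $W$ if every school is satisfied at $t$.

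> **Algorithm 1: Random Stopping Deferred Acceptance**
>
> **Input:** database $S$, integer targets $b_j\ge0$, parameter $\theta\in(0,1]$.
>
> 1. Draw a Poisson collection $W$ of tickets with intensity $\nu(j,\ell,B)=L(1+\theta)^{-b_j}\theta^{|B|}$.
> 2. Set $t:=(J,\dots,J)$.
> 3. While some school is unsatisfied, lower the cutoff of the first such school by one.
>
> **Output:** the final vector $t$, and nothing else.

The loop is deterministic given $W$ and makes at most $mJ$ steps. In an assignment market it can be viewed as early-stopped coordinate descent on the dual objective
$$\sum_a\max\{0,\max_j(v_{aj}-p_j)\}+\sum_jC_jp_j,$$
which is an empirical risk.

For any set $A$ of agents,
$$\sum_{B\subseteq A}\nu(j,\ell,B)=L(1+\theta)^{|A|-b_j}.\tag{1}$$
So a school is very likely to pause when it is on target, and very unlikely to pause far below target.

There are exponentially many possible tickets, but few need to be drawn. Suppose school $j$ arrives at level $\ell$ with enrolled set $A$. By Assumption 1, this set can only shrink while the school stays at that level. It therefore suffices to draw, on arrival, a Poisson number of tickets with mean (1). Each of them contains each member of $A$ independently with probability $\theta/(1+\theta)$.

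**Lemma 2.** For every $W$, the loop ends at the greatest resting point of $W$, denoted $\tau(W)$. In particular, $W\subseteq W'$ implies $\tau(W)\le\tau(W')$.

We now bound the sensitivity of the last iterate. Fix an agent $a$ and split $W=Z+Y$, where $Y$ consists of the tickets whose set contains $a$. The vector $\tau(Z)$ does not depend on the record of $a$. It is the result of the run without her. For $y\in Y$, let $y^-$ be the same ticket with $a$ deleted from its set.

Call a ticket $z=(j,\ell,B)$ with $a\notin B$ *pivotal for $Z$* if
$$\tau(Z+z)\ne\tau(Z)\qquad\text{and}\qquad c_a(\tau(Z+z))=j.$$
Let $\Pi(Z)$ be the set of pivotal tickets.

**Lemma 3 (Sensitivity).** For all $Z$ and $Y$, either $\tau(Z+Y)=\tau(Z)$, or there is a single $y\in Y$ such that $y^-\in\Pi(Z)$ and $\tau(Z+Y)=\tau(Z+y^-)$.

This bound holds in the worst case and does not grow with the number of iterations. Pivotal tickets can belong to any of the $m$ schools, so we must also bound their total intensity. The next lemma is the tool for that.

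**Lemma 4.** Let $X$ be a finite collection of tickets whose sets avoid $a$. For each $k$, at most one subcollection $V\subseteq X$ of size $k$ has all its members in $\Pi(X-V)$.

*Proof Sketch.* If such a $V$ is nonempty, it contains the tickets that are valid at $\tau(X)$ for the school that $a$ chooses there. These are determined by $X$ alone. Remove one of them and repeat.

**Theorem 1 (Privacy guarantee).** Let $\delta\in(0,1)$ and $\theta=\varepsilon/(3\log(4/\delta))$. For any public targets, Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof Sketch.* The intensity of $y$ is $\theta$ times that of $y^-$. Lemmas 1, 3 and 4 then show that the presence of $a$ raises the probability of any event by a factor of at most $1+\theta$. Conversely, given $Z$, she leaves the output unchanged with probability at least $e^{-\theta H}$, where $H$ is the total intensity of $\Pi(Z)$. Lemmas 1 and 4 give $\mathbb EH^k\le k!$, so $H$ has an exponential tail that does not depend on $m$.

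**Theorem 2 (Utility guarantee).** Run Algorithm 1 with $\theta$ as in Theorem 1 and $b_j=C_j-1$. With probability at least $1-\beta$, the output is $E$-clearing with
$$E_j=\frac{10L\log(4/\delta)}{\varepsilon}\qquad\text{for all }j.$$
The expected number of operations, including evaluations of choice rules, is polynomial in $n,m,J$ and $L$.

### 3.2 Pure privacy

The upper bound $1+\theta$ in the proof of Theorem 1 holds without exception. As in [10], subsampling supplies a lower bound of the same kind.

> **Algorithm 2: Subsampled Random Stopping Deferred Acceptance**
>
> **Input:** database $S$, capacities $C_j\ge3L/\varepsilon$.
>
> 1. Put each agent in a set $\sigma$ independently with probability $q=\varepsilon/3$.
> 2. Replace the rule of every agent outside $\sigma$ by the constant rule $\bot$.
> 3. Run Algorithm 1 with $\theta=1$ and $b_j=\lfloor(\sqrt{qC_j}-\sqrt L)^2\rfloor$.
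>
> **Output:** the resulting vector $t$, to be used by all $n$ agents.

**Theorem 3.** Algorithm 2 is $\varepsilon$-DP and runs in expected time polynomial in $n,m,J$ and $L$. With probability at least $1-\beta$, its output is $E$-clearing for the full database, with $E_j=13\sqrt{C_jL/\varepsilon}$.

*Proof Sketch.* The cutoffs depend on the sample, and a union bound over all $(J+1)^m$ vectors would bring back $\sqrt m$. Instead, hold one school at one level and let the other schools come to rest. The result does not depend on which of the agents ending at that school were sampled. Their sampled number is therefore exactly binomial, and a union bound over $m(J+1)$ pairs suffices.

### 3.3 Stable matchings and assignments

Following [15], a matching $M$ is *$E$-stable* if:

- it respects the capacities and uses only acceptable schools;
- no student prefers, to her assignment, a school that holds a student with a lower score;
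- no student prefers, to her assignment, a school $j$ with more than $E_j$ empty seats.

Exact stability is the case $E=0$, and *$\alpha$-stable* means $E_j=\alpha C_j$. The matching is *school-dominant* if, for every exactly stable $M^*$ and every school $j$, each student in $M(j)\setminus M^*(j)$ scores higher at $j$ than each student in $M^*(j)\setminus M(j)$.

The next two theorems use either Algorithm 1, with the parameters of Theorem 2, or Algorithm 2. The respective capacity conditions are
$$\min_jC_j\ge\frac{10L\log(4/\delta)}{\alpha\varepsilon}\qquad\text{and}\qquad\min_jC_j\ge\frac{169L}{\alpha^2\varepsilon}.\tag{2}$$
The resulting assignments are jointly $(\varepsilon,\delta)$-DP and jointly $\varepsilon$-DP, respectively.

**Theorem 4.** In school choice, every $E$-clearing vector induces an $E$-stable, school-dominant matching. Under (2), the matching is therefore $\alpha$-stable and school-dominant with probability at least $1-\beta$, for arbitrary preferences and scores.

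Kannan et al. used privacy to obtain approximate truthfulness for students, and their argument applies to our cutoffs too. For truthfulness alone there is a simpler route. Student-proposing deferred acceptance with capacities $C_j-1$ is truthful [6], and the proof of Theorem 4 shows that it is school-dominant. That mechanism is not private.

**Theorem 5.** In an assignment market satisfying (2), the following hold with probability at least $1-\beta$.

- The assignment is feasible.
- Each agent's choice is within $2/R$ of her best option at the posted prices.
- The welfare is at least $(1-\alpha)\mathrm{OPT}-2n/R$.

The parameter $R$ enters (2) only through a logarithm. Taking $R=\lceil2/\alpha\rceil$ gives welfare at least $\mathrm{OPT}-2\alpha n$, and rescaling $\alpha$ gives the entries of Table 1.

### 3.4 Lower bounds

**Theorem 6.** Let $\mathcal A$ be jointly $(\varepsilon,\delta)$-DP with $\delta\ge0$, and let all capacities equal $C$.

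1. Consider school choice with $n=J=(m+1)C$, and let $0\le E<C$ be an integer. If $\mathcal A$ outputs an $E$-stable matching with probability at least $1/2$ on every input, then
$$E+1\ge\frac1\varepsilon\log\frac1{2(1/m+\delta/\varepsilon)}.$$
2. Consider one good and $n=2C$ agents, with $\alpha<1/8$ and $\delta\le\varepsilon/10$. If $\mathcal A$ outputs a feasible assignment of welfare at least $\mathrm{OPT}-\alpha n$ with probability at least $0.9$ on every input, then $C\ge1/(16\alpha\varepsilon)$.

Both parts are standard group privacy arguments.

## 4 Conclusion

Under $(\varepsilon,\delta)$-joint privacy, capacity $\tilde\Theta(1/(\alpha\varepsilon))$ is necessary and sufficient both for approximately stable matching and for near-optimal assignment. The earlier factors $\sqrt m$ and $1/\alpha^2$ came from paying for tentative moves. They disappear when the run is analyzed as a whole, as Zhang et al. [20] did for gradient descent.

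Three questions remain: the exact logarithmic factors, the gap between $1/\alpha$ and $1/\alpha^2$ under pure privacy, and the extension to agents who demand several goods at once.

## A Appendix

We repeatedly use the following consequence of Assumption 1.

**Persistence.** If a ticket of school $j$ is valid at $t$, then it is valid at every $u\ge t$ with $u_j=t_j$.

### A.1 Proof of Theorem 1

**Proof of Lemma 2.** The loop ends at a resting point. Let $u$ be any resting point. We show that $t\ge u$ throughout the run. This is true at the start. If $t\ge u$ and $t_j=u_j$, then $j$ is satisfied at $t$, either because $u_j=0$ or by persistence. So the loop only lowers coordinates with $t_j>u_j$, which preserves $t\ge u$.

The second claim follows because a resting point of $W$ is a resting point of $W'$. ∎

**Proof of Lemma 3.** Let $t=\tau(Z+Y)$ and suppose $t\ne\tau(Z)$. Since $t\ge\tau(Z)$, Lemma 2 shows that $t$ is not a resting point of $Z$.

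Let $j$ be a school that $Z$ leaves unsatisfied at $t$. Then some $y\in Y$ of school $j$ is valid at $t$. Its set contains $a$, so $j=c_a(t)$. In particular, there is only one such school. The ticket $y^-$ is also valid at $t$, so $t$ is a resting point of $Z+y^-$. Hence $u:=\tau(Z+y^-)\ge t$.

If $y^-$ is valid at $u$, then $u_j=t_j$, and $y$ is valid at $u$ by persistence. Every school that $Z+y^-$ satisfies at $u$ is therefore also satisfied by $Z+Y$. So $u$ is a resting point of $Z+Y$, and $u\le t$.

Thus $\tau(Z+y^-)=t$. Since $t\ne\tau(Z)$ and $c_a(t)=j$, we have $y^-\in\Pi(Z)$. ∎

**Proof of Lemma 4.** Call $V\subseteq X$ *removable* if all its members lie in $\Pi(X-V)$. Let $u=\tau(X)$. Let $F(X)$ consist of the members of $X$ that belong to school $c_a(u)$ and are valid at $u$, with $F(X)$ empty if $c_a(u)=\bot$. We claim that every nonempty removable $V$ satisfies
$$\emptyset\ne F(X)\subseteq V.\tag{3}$$

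Put $Z=X-V$. For every $z\in V$,
$$u\ge\tau(Z+z)\ge\tau(Z)\qquad\text{and}\qquad\tau(Z+z)\ne\tau(Z).$$
So $u$ is not a resting point of $Z$. Choose a school $j$ that $Z$ leaves unsatisfied at $u$. Then $X$ has at least one ticket of school $j$ valid at $u$, and all such tickets lie in $V$.

Let $z$ be one of them, and let $w=\tau(Z+z)$. The vector $w$ is a resting point of $Z+z$ but not of $Z$, so $z$ is valid at $w$. Hence $w_j=u_j$. Since $z$ is pivotal, $c_a(w)=j$. As $u\ge w$, Assumption 1 gives $c_a(u)=j$. This proves (3).

Now use induction on $k$. The case $k=0$ is trivial. Let $V,V'$ be removable subcollections of size $k\ge1$. By (3), they share a member $r$. Then $V-r$ and $V'-r$ are removable subcollections of $X-r$, because their complements have not changed. They have size $k-1$, so they coincide. ∎

**Proof of Theorem 1.** Let $S,S'$ differ in the record of agent $a$. Split $W=Z+Y$ as in Section 3.1. The collections $Z$ and $Y$ are independent, and $\nu(y)=\theta\nu(y^-)$ for every ticket $y$ containing $a$.

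Let $P_S$ be the law of the output on $S$, and let $Q$ be the law of $\tau(Z)$. The validity of a ticket in $Z$ does not depend on $c_a$, so $Q$ is the same for $S$ and $S'$. Fix an event $O$.

*Upper bound.* By Lemma 3 and a union bound over $Y$,
$$P_S(O)\le Q(O)+\theta\,\mathbb E\sum_z\nu(z)\,\mathbf 1\{z\in\Pi(Z),\ \tau(Z+z)\in O\},$$
where $z$ ranges over the tickets that avoid $a$. By Lemma 1 with $k=1$, the expectation equals
$$\mathbb E\Big[\mathbf 1\{\tau(Z)\in O\}\cdot\#\{z\in Z:z\in\Pi(Z-z)\}\Big].$$
The count is at most one by Lemma 4. Therefore, for every $\theta\in(0,1]$,
$$P_S(O)\le(1+\theta)\,Q(O).\tag{4}$$

*Lower bound.* Now take $\tau$ and $\Pi$ with respect to $S'$, and put $H=\sum_{z\in\Pi(Z)}\nu(z)$. Apply Lemma 1 to $g=\mathbf 1\{z_1,\dots,z_k\in\Pi(Z)\}$. Together with Lemma 4, this gives
$$\mathbb EH^k=k!\;\mathbb E\,\#\{V\subseteq Z:\ |V|=k,\ V\text{ removable}\}\le k!.$$
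Hence $\mathbb Ee^{H/2}\le\sum_{k\ge0}2^{-k}=2$. For $h=2\log(4/\delta)$, Markov's inequality yields $\Pr[H>h]\le\delta/2$.

Given $Z$, the probability that $Y$ has no member $y$ with $y^-\in\Pi(Z)$ is $e^{-\theta H}$. In that case the output is $\tau(Z)$, by Lemma 3. So
$$P_{S'}(O)\ge\mathbb E\big[\mathbf 1\{\tau(Z)\in O\}\,e^{-\theta H}\big]\ge e^{-\theta h}\big(Q(O)-\delta/2\big).\tag{5}$$

Combining (4) and (5), and using $\theta\le1$, we get
$$P_S(O)\le e^{\theta(1+h)}P_{S'}(O)+\delta.$$
Finally, $1+h\le3\log(4/\delta)$, so $\theta(1+h)\le\varepsilon$. ∎

### A.2 Proof of Theorem 2

For $0\le\ell\le J$, call $t$ *$(j,\ell)$-resting* if $t_j=\ell$ and every school other than $j$ is satisfied at $t$.

**Lemma 5.** There is a greatest $(j,\ell)$-resting point $\tau^{j,\ell}(W)$. It does not depend on the tickets of school $j$. If $\tau(W)_j=\ell$, then $\tau(W)=\tau^{j,\ell}(W)$.

**Proof.** Start with $t_j=\ell$ and all other cutoffs at $J$, and run the loop on the schools other than $j$. The proof of Lemma 2 shows that this run ends at the greatest $(j,\ell)$-resting point. It never inspects a ticket of school $j$.

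If $\tau(W)_j=\ell$, then $\tau(W)$ is $(j,\ell)$-resting, so $\tau(W)\le\tau^{j,\ell}(W)$. School $j$ is then satisfied at $\tau^{j,\ell}(W)$, either because $\ell=0$ or by persistence. So $\tau^{j,\ell}(W)$ is a resting point, which gives the reverse inequality. ∎

**Lemma 6.** Let $\theta\in(0,1]$ and let $b_j\ge0$ be integers. With probability at least $1-\beta/3$, the output $t$ of Algorithm 1 satisfies, for every $j$,
$$D_j(t)\le b_j,\qquad\text{and}\qquad D_j(t)>b_j-3L/\theta\ \text{ if }t_j>0.$$
The expected running time is polynomial in $n,m,J$ and $L$.

**Proof.** *Too many agents.* The *arrival set* of $(j,\ell)$ is the set $A_j(t)$ at the moment when $t_j$ first equals $\ell$. It is determined before any ticket of $(j,\ell)$ is inspected. It is empty for $\ell=J$. While $j$ stays at one level its enrolled set only shrinks, and a step of $j$ adds at most one agent.

Fix an integer $r\ge0$ and suppose that $D_j$ exceeds $b_j+r$ at some time. The first such time follows a step of $j$ from some level $\ell\ge1$. Just before that step, $j$ was unsatisfied and had exactly $b_j+r$ agents. The arrival set of $(j,\ell)$ contains these agents and has size at most $b_j+r$, so it consists of exactly these agents. Thus an arrival set of size $b_j+r$ supported no ticket. By (1) and a union bound over $\ell$,
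$$\Pr[D_j\text{ ever exceeds }b_j+r]\le Je^{-x_r},\qquad x_r:=L(1+\theta)^r.\tag{6}$$
Taking $r=0$ and summing over $j$ gives failure probability at most $mJe^{-L}=\beta/6$.

*Too few agents.* Fix $j$ and $\ell\ge1$, and condition on the tickets of all other schools. This fixes $u=\tau^{j,\ell}(W)$. By Lemma 5, if the output has $t_j=\ell$, then $t=u$ and some ticket of $(j,\ell)$ is valid at $u$. When $D_j(u)\le b_j-3L/\theta$, identity (1) bounds the probability of such a ticket by
$$L(1+\theta)^{-3L/\theta}\le L\,2^{-3L}\le Le^{-2L}\le e^{-L}.$$
Here we used $(1+\theta)^{1/\theta}\ge2$. A union bound over $(j,\ell)$ contributes another $\beta/6$.

*Running time.* Use the lazy sampling described in Section 3.1. By (6), the expected number of tickets drawn at one pair $(j,\ell)$ is at most
$$L+\sum_{r=0}^{n-1}x_{r+1}Je^{-x_r}\le L+nJ,$$
since $x_{r+1}\le2x_r$ and $2xe^{-x}\le1$. There are $mJ$ pairs and at most $mJ$ steps. Each step evaluates $n$ choice rules and checks the tickets drawn so far. ∎

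**Proof of Theorem 2.** Apply Lemma 6 with $b_j=C_j-1$, and note that
$$1+\frac{3L}\theta=1+\frac{9L\log(4/\delta)}\varepsilon\le\frac{10L\log(4/\delta)}\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 3

Replacing rules by the constant rule $\bot$ preserves both assumptions. The running time therefore follows from Lemma 6.

*Privacy.* Let $S,S'$ differ in agent $a$, and condition on $\sigma\setminus\{a\}$. If $a\notin\sigma$, the output has a law $Q$ that does not depend on her record. If $a\in\sigma$, its law is at most $2Q$, by (4) with $\theta=1$. On either database, the conditional probability of an event $O$ thus lies between $(1-q)Q(O)$ and $(1+q)Q(O)$. Since $q\le1/3$,
$$\log\frac{1+q}{1-q}\le\frac{2q}{1-q}\le3q=\varepsilon.$$
Averaging over $\sigma\setminus\{a\}$ proves $\varepsilon$-DP.

*Utility.* In this part, $A_j$, $D_j$ and validity refer to the full database. Let $W_\sigma$ consist of the tickets of $W$ whose sets are contained in $\sigma$. The output of Algorithm 2 is $\tau(W_\sigma)$.

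Fix $W$, a pair $(j,\ell)$, and a vector $t$ with $t_j=\ell$. We claim that the event $\tau^{j,\ell}(W_\sigma)=t$ depends only on $\sigma\setminus A_j(t)$.

This event says that $t$ is the only $(j,\ell)$-resting point among the vectors $u\ge t$ with $u_j=\ell$. For each such $u$, Assumption 1 gives $A_j(t)\subseteq A_j(u)$. A ticket of another school that is valid at $u$ therefore has a set disjoint from $A_j(t)$. Whether it belongs to $W_\sigma$ is decided by $\sigma\setminus A_j(t)$. This proves the claim.

Conditioned on this event, $|\sigma\cap A_j(t)|$ is thus binomial with parameters $D_j(t)$ and $q$.

For a binomial variable $N$ with mean $\mu>0$, the Chernoff bound on either tail at $x$ is $\exp(-(x\log(x/\mu)-x+\mu))$. The inequality $\log(x/\mu)\ge2(1-\sqrt{\mu/x})$ shows that this is at most $\exp(-(\sqrt x-\sqrt\mu)^2)$. Hence
$$\Pr\big[|\sqrt N-\sqrt\mu|\ge\sqrt L\big]\le2e^{-L},$$
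which also holds when $\mu=0$.

Now let $t$ be the output and put $N_j=|\sigma\cap A_j(t)|$. By Lemma 5 and a union bound over the $m(J+1)$ pairs,
$$\Big|\sqrt{N_j}-\sqrt{qD_j(t)}\Big|<\sqrt L\qquad\text{for all }j,\tag{7}$$
except with probability $2m(J+1)e^{-L}\le2\beta/3$. By Lemma 6, except with probability $\beta/3$, we also have $N_j\le b_j$ for all $j$, and $N_j>b_j-3L$ whenever $t_j>0$. Assume that both events hold.

First, $\sqrt{qD_j(t)}<\sqrt{b_j}+\sqrt L\le\sqrt{qC_j}$, so $D_j(t)<C_j$.

Second, suppose $t_j>0$. Inequality (7) implies $qD_j(t)\ge N_j-2\sqrt{N_jL}$. Moreover $N_j\le qC_j$, and $b_j\ge qC_j-2\sqrt{qC_jL}$ because $L\ge1$. Using $L\le qC_j$, we obtain
$$qD_j(t)\ge qC_j-4\sqrt{qC_jL}-3L\ge qC_j-7\sqrt{qC_jL}.$$
Dividing by $q=\varepsilon/3$ and using $7\sqrt3<13$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $t$ be $E$-clearing, and let $M$ be the induced matching. It is feasible and uses only acceptable schools. If student $a$ prefers $j$ to her assignment, then $1\le s_{aj}\le t_j$. All students at $j$ then score higher than she does. Also $t_j>0$, so $j$ has at most $E_j$ empty seats. Thus $M$ is $E$-stable.

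Let $M^*$ be exactly stable. If $j$ is full in $M^*$, let $t_j^*$ be one less than the lowest score in $M^*(j)$. Otherwise let $t_j^*=0$. Each matched student passes the cutoff $t^*$ of her school in $M^*$. By stability, no student passes the cutoff of a school she prefers to her assignment. So $t^*$ induces $M^*$.

Let $U=\{j:t_j^*>t_j\}$. Every school in $U$ is full in $M^*$. Consider a student who chooses $j\in U$ at $t^*$. At $t$, school $j$ is still available to her. Any school outside $U$ that is available at $t$ was also available at $t^*$, so she likes it less than $j$. She therefore chooses a school in $U$ at $t$. It follows that
$$\sum_{j\in U}C_j\le\sum_{j\in U}D_j(t).$$
Since $D_j(t)<C_j$ for all $j$, the set $U$ is empty. That is, $t\ge t^*$.

A student in $M^*(j)$ who passes $t_j$ still chooses $j$ at $t$, because she has no new options. So every student in $M^*(j)\setminus M(j)$ has score at most $t_j$, while every student in $M(j)$ has score above $t_j$. This is school-dominance.

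Under (2), Theorems 2 and 3 give $E_j\le\alpha C_j$, which proves the last statement. ∎

### A.5 Proof of Theorem 5

Under (2), with probability at least $1-\beta$ the output is $E$-clearing with $E_j\le\alpha C_j$. Feasibility is then immediate. The statement about individual choices follows from $|p_{aj}-p_j|<1/R$.

Let $u_a=\max\{0,\max_j(v_{aj}-p_{aj})\}$. Then $v_{aj}\le u_a+p_j+1/R$ for all $a$ and $j$. Summing over an optimal assignment gives
$$\mathrm{OPT}\le\sum_au_a+\sum_jC_jp_j+\frac nR.$$

An agent who chooses $j$ has value $u_a+p_{aj}\ge u_a+p_j-1/R$, and an unassigned agent has $u_a=0$. Also, $D_j(t)p_j\ge(1-\alpha)C_jp_j$ for every $j$. The welfare is therefore at least
$$\sum_au_a+(1-\alpha)\sum_jC_jp_j-\frac nR\ \ge\ (1-\alpha)\mathrm{OPT}-\frac{2n}R.\qquad∎$$

### A.6 Proof of Theorem 6

Suppose that $S$ and $S_0$ differ in $k$ records, and that the event $G$ depends only on the assignments of the remaining agents. Apply joint privacy $k$ times and use $\sum_{i<k}e^{i\varepsilon}\le e^{k\varepsilon}/\varepsilon$. This gives
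$$\Pr_S[G]\le e^{k\varepsilon}\big(\Pr_{S_0}[G]+\delta/\varepsilon\big).\tag{8}$$

*Part 1.* Give student $a$ the score $a$ at every school. Split the lowest $mC$ students into $m$ groups of size $C$, and let group $j$ accept only school $j$. In $S_0$, the top $C$ students accept no school. Obtain $S_j$ from $S_0$ by letting $k=E+1$ of the top students accept only school $j$.

Let $G_j$ be the event that fewer than $C-E$ students of group $j$ are matched, while at least $C-E$ students of every other group are matched. These events are disjoint.

Every $E$-stable matching for $S_j$ lies in $G_j$. Indeed, if any student of group $j$ is matched, then all $k$ top students must be at school $j$, which leaves at most $C-k$ seats for the group. If another group had fewer than $C-E$ matched students, one of its unmatched members would prefer a school with more than $E$ empty seats.

So $\Pr_{S_j}[G_j]\ge1/2$ for every $j$, while $\Pr_{S_0}[G_j]\le1/m$ for some $j$. Inequality (8) gives the claim.

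*Part 2.* Let $\Delta=\alpha n=2\alpha C$ and $k=\lfloor4\Delta\rfloor+1$. Since $\alpha<1/8$, we have $k\le C$. In $S_0$, let $C$ agents have value $1/2$ and the other $C$ have value $0$. Obtain $S$ by changing $k$ of the zeros to ones. Let $N$ be the number of served agents of value $1/2$.

On $S_0$ we have $\mathrm{OPT}=C/2$, so success implies $N\ge C-2\Delta$. On $S$ we have $\mathrm{OPT}=(C+k)/2$, and a feasible assignment has welfare at most $C-N/2$. So success on $S$ implies $N\le C-k+2\Delta<C-2\Delta$.

Applying (8) to $G=\{N<C-2\Delta\}$ gives $0.9\le0.2\,e^{k\varepsilon}$, and hence $k\ge3/(2\varepsilon)$. Therefore
$$8\alpha C=4\Delta\ge k-1\ge\frac1{2\varepsilon}.\qquad∎$$
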